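\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\DeclareMathOperator{\df}{def}
\newcommand{\Y}{\mathsf Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\allowdisplaybreaks

\begin{document}

\title{A Feedback-Round Hierarchy in Joint Source--Channel Coding for ISAC with Source--State Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In integrated sensing and communication (ISAC), the echo used for sensing can also steer later channel inputs. We ask how often the encoder must consult this echo in the joint source--channel coding model of Peng and Wu, where an i.i.d.\ source is correlated with the state of a memoryless channel. Let $D_L$ be the least source distortion achievable with $L$ prescheduled transmission rounds and unlimited blocklength. We show that every finite nonincreasing sequence in $[0,1]$ ending at zero is, up to a factor arbitrarily close to one, the sequence $D_1,D_2,\ldots$ of some finite system at all sufficiently small sensing budgets. In particular, for every $L$ and $\epsilon>0$, some system with $0$--$1$ distortion has $D_L\ge1-\epsilon$ and $D_{L+1}=0$. The source--state mutual information can be arbitrarily small, although one round is optimal when it is zero. It follows that the Peng--Wu inner bound can miss the optimal distortion by $1-\epsilon$, even when applied to product systems of arbitrary length. On a related system, their outer bound misses by the same amount. Our systems have large alphabets, a purpose-built distortion measure, and an echo that differs from the receiver's output.
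\end{abstract}

\section{Introduction}
A transmitter in an integrated sensing and communication (ISAC) system observes an echo of its own signal. It needs the echo to estimate the channel state, and it may also use the echo to choose what to send next. The second use is costly, since every adaptation requires the echo to be processed before the next inputs are formed. It is therefore natural to ask how many rounds of adaptation an optimal code needs.

For independent messages over memoryless point-to-point channels, no adaptation is needed \cite{kobayashi,ahmadipour}. Peng and Wu \cite{pw} proved the same for joint source--channel coding (JSCC) when the source is independent of the state. For a correlated source, they gave a feedback-assisted inner bound and an outer bound, matched them in an example, and left the general case open. Their scheme is block-Markov, like those for state communication in \cite{ckm,bross}. With $L$ blocks it loses only a $1/L$ share of the distortion range.

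The value of interaction has been studied in neighboring models. Feedback does not increase capacity when the encoder knows the states noncausally \cite{merhav}. With a one-step state lookahead it can, through a scheme acting on pairs of channel uses \cite{shemuel,gorle}. In two-way source coding, where both terminals encode, two messages can beat one by an arbitrary factor \cite{ma}. Full round hierarchies are known in communication complexity \cite{nw} and property testing \cite{cg}. We know of no such hierarchy for point-to-point JSCC over a memoryless channel. There the feedback is passive and free, the source is known in advance, and a converse must cover codes that mix arbitrarily many source symbols.

This leads to two questions: 1) \textit{Can the block-Markov loss of $1/L$ be extended to a bound, valid for all systems, on the loss of $L$ rounds against the optimum?} 2) \textit{How far can the bounds of \cite{pw} be from the optimum?} We answer both by an explicit construction. With the source distortion in $[0,1]$ and a sufficiently small sensing budget, our contributions are as follows.
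\begin{itemize}
\item Any finite nonincreasing distortion profile ending at zero is realized by some system, up to a factor $1-\epsilon$. For every $L$, one further round can thus lower the distortion from at least $1-\epsilon$ to zero. The answer to the first question is no.
\item Each bound of \cite{pw} can be off by $1-\epsilon$, and no gap can exceed one. For the inner bound, passing to product systems of any length does not remove this gap.
\end{itemize}

\emph{Paper organization and notations:} Section~\ref{sec:model} defines codes with $L$ rounds, and Section~\ref{sec:bench} recalls the known bounds. Section~\ref{sec:main} states the results, Section~\ref{sec:example} builds the example behind them, and Section~\ref{sec:concl} concludes. The appendices contain the full proofs. We write $[1:n]=\{1,\ldots,n\}$ and $X^n=(X_1,\ldots,X_n)$. The field with $q$ elements is $\mathbb F_q$. Logarithms are binary unless a base is shown.

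\section{System Model}
\label{sec:model}
We use Case~2 of \cite{pw}, with zero input cost. A \emph{system} consists of finite alphabets, a pmf $P_{US}$, a memoryless channel $P_{YZ|XS}$, and distortion functions $d_u,d_s$ with values in $[0,1]$. The pairs $(U_i,S_i)$ are i.i.d.\ with law $P_{US}$. A code of length $n$ has an encoder $X_i=x_i(U^n,Z^{i-1})$, a decoder $\hat U^n(Y^n,S^n)$, and a state estimator $\hat S^n(U^n,X^n,Z^n)$. Its distortions are
\[
\Delta_u=\frac1n\sum_{i}\mathbb E\,d_u(U_i,\hat U_i),\quad
\Delta_s=\frac1n\sum_{i}\mathbb E\,d_s(S_i,\hat S_i).
\]

\begin{Definition}
A code has $L$ \emph{rounds} if there are fixed times $0=n_0\le n_1\le\cdots\le n_L=n$ such that $X_i$ is a function of $(U^n,Z^{n_{\ell-1}})$ whenever $n_{\ell-1}<i\le n_\ell$. Let $D_L(D_s)$ be the infimum of $\limsup\Delta_u$ over sequences of $L$-round codes with $n\to\infty$ and $\limsup\Delta_s\le D_s$. Let $D_\infty(D_s)$ be the same infimum over all codes.
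\end{Definition}

The round lengths are arbitrary, and the state estimator always sees the whole echo. Clearly $D_1\ge D_2\ge\cdots\ge D_\infty$.

\section{Block-Markov Benchmark}
\label{sec:bench}
This section collects the results of \cite{pw} that we use. By \cite[Lemma~1]{pw}, sensing acts as the input cost
\[
c(u,x)=\min_{\hat s(\cdot)}\sum_{s,z}P_{S|U}(s|u)P_{Z|XS}(z|x,s)\,d_s(s,\hat s(z)).
\]
If $U$ and $S$ are independent, the optimal codes of \cite[Theorem~1]{pw} encode without the echo, so $D_1=D_\infty$.

\subsection{Inner Bound}
Let $D_{\rm in}(D_s)$ be the infimum of $\mathbb E\,d_u(U,\phi(A,\widetilde V,Y,S))$ over maps $\phi$ and finite laws $P_{US}P_{AX|U}P_{YZ|XS}P_{\widetilde V|UAXZ}$ with $\mathbb E\,c(U,X)\le D_s$ and
\begin{equation}
I(U,X,Z;\widetilde V|A,Y,S)\le I(A;Y,S)-I(A;U).
\label{eq:inner}
\end{equation}
Let $D_{\rm in}^{(\ell)}$ be this quantity for the $\ell$-fold product system, with distortions averaged over the $\ell$ coordinates. Then $D_\infty\le D_{\rm in}^{(\ell)}$ by \cite[Theorem~3]{pw}. The proof of that theorem gives more.

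\begin{lemma}[{\cite[Appendix~E]{pw}}]
\label{lem:pw}
For all $\ell\ge1$, $L\ge2$, and $D_s'>D_s$,
\begin{equation}
D_L(D_s')\le\Bigl(1-\frac1L\Bigr)D_{\rm in}^{(\ell)}(D_s)+\frac1L .
\label{eq:bm}
\end{equation}
\end{lemma}

Indeed, the code built there has $L$ equal blocks, each using only the echo of earlier blocks. For fixed $L$, it meets the sensing target on all blocks and the source target on all but the last, up to an arbitrarily small slack. An $L$-round code for a product system is also an $L$-round code for the original one.

\subsection{Outer Bound}
Let $D_{\rm out}(D_s)$ be the infimum of $\mathbb E\,d_u(U,\phi(\overline V,Y,S))$ over maps $\phi$ and finite laws $P_{US}P_{X|U}P_{YZ|XS}P_{\overline V|UXZ}$ with $\mathbb E\,c(U,X)\le D_s$ and
\begin{equation}
\begin{aligned}
I(U;\overline V|Y,S)&\le I(X;Y|U,S),\\
I(U,Z;\overline V|Y,S)&\le I(X;Y,Z|U,S).
\end{aligned}
\label{eq:outer}
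\end{equation}
Then $D_{\rm out}\le D_\infty$ by \cite[Theorem~4]{pw}.

\section{Main Results}
\label{sec:main}

\subsection{The Round Hierarchy}
We first show that the first finitely many values $D_L$ obey essentially no general law other than monotonicity.

\begin{theorem}[Round hierarchy]
\label{thm:main}
Let $k\ge2$, $1\ge\delta_1\ge\cdots\ge\delta_k=0$, and $0<\epsilon<1$. There are a system with $I(U;S)\le\epsilon$ and a number $\beta>0$ such that
\begin{equation}
(1-\epsilon)\delta_L\le D_L(D_s)\le\delta_L
\label{eq:main}
\end{equation}
for all $L\in[1:k]$ and $0\le D_s<\beta$. If every $\delta_L$ is $0$ or $1$, then $d_u$ takes only the values $0$ and $1$.
\end{theorem}

\begin{proof}
We give an outline here. The system, defined in Section~\ref{sec:example}, places the source on the nodes of a tree. Each round lets the receiver descend one more level, which gives the upper bound (Appendix~\ref{app:ach}). For the lower bound, we show by induction on $j$ that a few outputs at depth $j$ from the last $j$ rounds are nearly independent of all shallower outputs. A few source entries at a depth greater than $L$ are then nearly independent of all outputs on the tree. The complete argument is in Appendices~\ref{app:tools} and~\ref{app:conv}.
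\end{proof}

Taking $k=L+1$ and $\delta_1=\cdots=\delta_L=1$ yields
\begin{equation}
D_L(D_s)\ge1-\epsilon,\qquad D_{L+1}(D_s)=0.
\label{eq:jump}
\end{equation}
So the supremum of $D_L-D_{L+1}$ over all systems is one for every $L$. This remains true under any positive cap on $I(U;S)$, whereas the supremum is zero under $I(U;S)=0$.

\subsection{Worst-Case Gaps of the Inner and Outer Bounds}
By \eqref{eq:bm}, two rounds already give half of the gain $1-D_{\rm in}^{(\ell)}$. A system that needs three rounds must therefore defeat the inner bound.

\begin{theorem}[Inner-bound gap]
\label{thm:in}
For every $0<\epsilon<1$, there are a system with $0$--$1$ source distortion and a number $\beta>0$ such that, for $0\le D_s<\beta$,
\[
D_\infty(D_s)=D_3(D_s)=0,\qquad
\inf_{\ell\ge1}D_{\rm in}^{(\ell)}(D_s)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
Use \eqref{eq:jump} with $L=2$ and with $\epsilon/2$ in place of $\epsilon$. For $D_s<D_s'<\beta$, Lemma~\ref{lem:pw} gives
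\[
1-\epsilon/2\le D_2(D_s')\le\tfrac12\bigl(1+D_{\rm in}^{(\ell)}(D_s)\bigr).\qedhere
\]
\end{proof}

The converse behind Theorem~\ref{thm:main} also measures the looseness of \eqref{eq:outer}.

\begin{theorem}[Outer-bound gap]
\label{thm:out}
For every $0<\epsilon<1$, there are a system with $0$--$1$ source distortion and a number $\beta>0$ such that, for $0\le D_s<\beta$,
\[
D_{\rm out}(D_s)=0,\qquad D_\infty(D_s)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
We take a system that needs two rounds and delete the part of the echo that the second round uses. See Appendix~\ref{app:out}.
\end{proof}

\section{The Tree Example}
\label{sec:example}
Fix $k$, $\epsilon$, and $\delta_1,\ldots,\delta_k$ as in Theorem~\ref{thm:main}. Define the integers
\begin{equation}
\begin{gathered}
r=\lceil16k^2/\epsilon\rceil,\qquad g=\lceil304kr/\epsilon\rceil,\\
t_k=1,\qquad t_{j-1}=12g\,t_j^2\quad(j=k,\ldots,1).
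\end{gathered}
\label{eq:par1}
\end{equation}
Starting from $M_0=1$, define for $j=1,\ldots,k$
\begin{equation}
\begin{gathered}
a_j=22g\,t_jM_{j-1},\\
m_j=\max\{2^{4g},(12g^2a_jM_{j-1})^2\},\quad M_j=M_{j-1}m_j.
\end{gathered}
\label{eq:par2}
\end{equation}
Finally, let $b=32grM_k$ and $q=2^b$.

Take a tree of height $k$ with root $o$, in which every node at depth $j-1$ has $m_j$ children. The set $\cV_j$ of nodes at depth $j$ has size $M_j$. A \emph{table} assigns an element of $\mathbb F_q$ to every non-root node. Fix Reed--Solomon codes $\mathcal C_j\subset\mathbb F_q^{\cV_j}$ of dimension $a_j$, so that any $a_j$ coordinates of $\mathcal C_j$ form an information set. A table is \emph{coded} if its restriction to each $\cV_j$ lies in $\mathcal C_j$.

One channel use consists of $r$ \emph{cells}, indexed by $e$. All random choices below are independent.

\emph{Source.} Each cell has a uniform table $U_e$, and $U$ is the tuple of these $r$ tables. Put
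\begin{equation}
\eta=\Bigl(\frac{\epsilon}{12\log|\mathcal U|}\Bigr)^2,\qquad\beta=\eta^2.
\label{eq:eta}
\end{equation}

\emph{State.} For each cell $e$ and non-leaf node $v$, a \emph{pointer} $\sigma_e(v)$ is a uniform child of $v$. Let $T$ be a fair bit and $J\sim{\rm Bernoulli}(\eta)$. Let $\widetilde U=U$ if $J=1$, and $\widetilde U=*$ otherwise. The state is $S=(\sigma,T,\widetilde U)$. Hence $I(U;S)=\eta\log|\mathcal U|\le\epsilon$.

\emph{Input.} For each cell, the encoder chooses arbitrary tables $\bar U_e,Q_e$ and a coded table $K_e$. For each channel use, it also chooses a string $W$ of $k^2b/r$ bits.

\emph{Output.} For each cell, the channel draws a uniform coded table $N_e$. This noise is not part of $S$. The receiver obtains $W$ and, for each cell $e$ and non-leaf node $v$,
\begin{equation}
Y_{e,v}=Q_{e,v}+N_{e,v}+\bar U_{e,\sigma_e(v)}+K_{e,\sigma_e(v)},
\label{eq:channel}
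\end{equation}
where $Q_{e,o}=N_{e,o}=0$.

\emph{Echo.} The transmitter obtains $Z=(N,Z')$. Here $N$ is the tuple of noise tables, $Z'=T$ if $\widetilde U\in\{*,\bar U\}$, and $Z'=*$ otherwise.

\emph{Distortions.} The sensing target is $T$, with $d_s(S,\hat S)=\mathbf1\{\hat S\ne T\}$. A reconstruction names a node $w_j\in\cV_j$ and a value $\hat u_j\in\mathbb F_q$ for each $j\in[2:k]$. If $e$ is the first cell of the channel use, then
\begin{equation}
d_u(U,\hat U)=\sum_{j=2}^k(\delta_{j-1}-\delta_j)\,\mathbf1\{\hat u_j\ne U_{e,w_j}\}.
\label{eq:du}
\end{equation}
The receiver must thus report one source entry of its choice at each depth.

The echo $Z'$ follows the example of \cite{pw}: the target is visible only if the input agrees with part of the state. It gives $c(u,x)=\frac\eta2\mathbf1\{\bar u\ne u\}$, so a small sensing budget forces $\bar U=U$ in most channel uses. The source then interferes in \eqref{eq:channel}. As in \cite{khisti}, the encoder knows many interference values but not which one the receiver will meet.

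To see what a second round achieves, let cell $e$ precede cell $e'$. Send $\bar U=U$, $K_e=0$, and $Q_e=U_{e'}$. After hearing the echo, send $K_{e'}=N_e$. With $v=\sigma_{e'}(o)$, we get
\[
Y_{e',o}=U_{e',v}+N_{e,v},\qquad Y_{e,v}-Y_{e',o}=U_{e,\sigma_e(v)}.
\]
The receiver has found a source entry at depth two, although the encoder does not know which one. Retransmitting noise goes back to \cite{sk}. Sending a future state and then a fed-back symbol is also the pattern of the two-use scheme in \cite{shemuel,gorle}.

\section{Conclusion}
\label{sec:concl}
With a correlated source and a tight sensing constraint, no fixed number of feedback rounds guarantees a fixed share of the optimal gain across memoryless ISAC systems. In the worst case, each bound of \cite{pw} misses the optimal distortion by almost the whole range, and product extensions do not repair the inner bound. Our alphabets grow rapidly with $k$ and $1/\epsilon$. We do not know whether the hierarchy persists for Hamming source distortion, or when the echo reveals $(Y,S)$.

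\appendices

\section{Achievability in Theorem~\ref{thm:main}}
\label{app:ach}
Fix $L\in[1:k]$. Always send $\bar U=U$, so that $Z'=T$ and $\Delta_s=0$.

We first build a code of length $r+L-1$. Write $(i,p)$ for cell $p$ of channel use $i$. Round~1 consists of uses $1,\ldots,r$, and round $\ell\ge2$ consists of use $r+\ell-1$. For each $p\in[1:r]$, form the chain of cells
\[
e_1=(p,1),\qquad e_\ell=(r+\ell-1,p)\quad(2\le\ell\le L).
\]
These $r$ chains are disjoint. Along each chain, send
\[
Q_{e_\ell}=U_{e_{\ell+1}},\qquad K_{e_{\ell+1}}=N_{e_\ell}\qquad(1\le\ell<L),
\]
and set all other tables $Q_e,K_e$ to zero. This is an $L$-round encoder.

Let $\Gamma_\ell=U_{e_\ell}+K_{e_\ell}$, and write $\sigma_\ell$ for $\sigma_{e_\ell}$. Then $Q_{e_\ell}+N_{e_\ell}=\Gamma_{\ell+1}$ for $\ell<L$, so \eqref{eq:channel} becomes
\begin{align*}
Y_{e_\ell,o}&=\Gamma_{\ell,\sigma_\ell(o)}&&(\ell\le L),\\
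Y_{e_\ell,v}&=\Gamma_{\ell+1,v}+\Gamma_{\ell,\sigma_\ell(v)}&&(\ell<L,\ v\ne o).
\end{align*}
The receiver knows the pointers. The first line gives it a depth-one entry of every $\Gamma_\ell$. The second turns a depth-$j$ entry of $\Gamma_{\ell+1}$ into a depth-$(j+1)$ entry of $\Gamma_\ell$. By induction, it learns a depth-$j$ entry of $\Gamma_\ell$ whenever $\ell+j\le L+1$. Since $\Gamma_1=U_{e_1}$, each of the first $r$ source symbols has distortion at most
\[
\sum_{j>L}(\delta_{j-1}-\delta_j)=\delta_L.
\]

The other $L-1$ source symbols are reconstructed with zero distortion from at most $k(L-1)b\le k^2b$ bits. The strings $W$ of round~1 carry these bits. For general $n$, run $\lfloor n/(r+L-1)\rfloor$ copies of the code in parallel, round by round. The leftover symbols add $o(1)$ to $\Delta_u$. Hence $D_L(0)\le\delta_L$.

\section{Tools for the Converse}
\label{app:tools}

\subsection{Symbols and Pointwise Information}
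Fix $1\le L<k$ and an $L$-round code of length $n$. Let $\cI$ be the set of its $\nu=rn$ cells, and let $\rho(e)\in[1:L]$ be the round of cell $e$. Put
\[
\xi=\nu/g,\qquad R=(J^n,T^n),\qquad\omega=(R,U^n,N^n).
\]
The echo $Z_i'$ is a function of $(J_i,T_i,U_i,X_i)$. Induction on time therefore gives the following property.
\begin{itemize}
\item[(P)] The inputs in any round are functions of $R$, $U^n$, and the noise tables of earlier rounds.
\end{itemize}
All inputs are thus functions of $\omega$, and the array $\sigma$ of all pointers is independent of $\omega$.

For each cell $e$ and non-root node $w$ with parent $v$, we have five \emph{symbols}: $U_{e,w}$, $N_{e,w}$, $K_{e,w}$, $Q_{e,w}$, and
\[
O_{e,w}=Q_{e,v}+N_{e,v}+U_{e,w}+K_{e,w}.
\]
Each is an $\mathbb F_q$-valued function of $\omega$, and there are at most $10\nu M_k$ of them. A \emph{collection} $A$ is a set of symbols, and $|A|$ is their number. We say that $B$ \emph{determines} $A$ if $A$ is a function of $(B,R)$.

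For fixed pointers, the \emph{ideal output} $\Y_{e,v}$ is the symbol $O_{e,\sigma_e(v)}$. It equals $Y_{e,v}$ if $\bar U_e=U_e$. A superscript $(j)$ selects the nodes at depth $j$ in all cells, and $(<j)$, $(\le j)$ have the obvious meaning. Thus the collection $\Y^{(j)}$ is specified by the pointers $\sigma^{(j)}$. Let $F_j$ consist of all $U,N,K,Q$ symbols at depths below $j$. Then
\begin{equation}
|F_j|\le8M_{j-1}\nu,\qquad F_j\text{ determines }\Y^{(<j-1)}.
\label{eq:F}
\end{equation}

A \emph{position} is a pair $(e,v)$. A set of positions is \emph{$t$-sparse} if it has at most $t$ elements in each cell. The position $(e,v)$ \emph{hits} a set $\cB$ if $(e,\sigma_e(v))\in\cB$.

The decoder may choose which entries to report after seeing its data. We therefore work with single realizations instead of entropies. For collections $A,B$, define
\begin{align*}
h(A|B)&=-\log_qP_{A|BR}\bigl(A(\omega)\,\big|\,B(\omega),R(\omega)\bigr),\\
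\df(A|B)&=|A|-h(A|B).
\end{align*}
The function $h$ is nonnegative and obeys the chain rule exactly. The \emph{deficiency} $\df$ obeys it for disjoint collections. Call $\omega$ \emph{regular} if, for all collections $A,B,B'$,
\begin{equation}
h(A|B)\le|A|+\xi,\qquad h(A|B,B')\le h(A|B)+\xi.
\label{eq:reg}
\end{equation}
Both $q^{h(A|B)-|A|}$ and $q^{h(A|B,B')-h(A|B)}$ have mean at most one. By Markov's inequality and a union bound,
\begin{equation}
\Pr\{\omega\text{ is not regular}\}\le2\cdot8^{10\nu M_k}q^{-\xi}\le2^{-\nu}.
\label{eq:regprob}
\end{equation}

Until Appendix~\ref{app:dist}, we fix a regular $\omega$. Since \eqref{eq:reg} holds for all collections at once, we may select collections depending on $\omega$ and $\sigma$. Once selected, a collection is treated as a fixed list of functions when we compute $h$ or speak of independence. From \eqref{eq:reg},
\begin{align}
\df(A|B)&\ge-\xi,\label{eq:d0}\\
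\df(A|B)&\le\df(A|B')+\xi\quad\text{if $B'$ determines $B$},\label{eq:d1}\\
\df(A|B,G)&\le\df(A|B)+|G|+\xi.\label{eq:d2}
\end{align}
For \eqref{eq:d2}, use $h(A|B,G)\ge h(A|B)-h(G|B)$.

\subsection{Fresh Noise}
For $0\le j<k$, a collection $C$ is a \emph{depth-$j$ context} if:
\begin{enumerate}
\item $C$ contains $U^{(>j)}$, and $(R,C)$ is independent of $(U^{(\le j)},N^{(\le j)})$;
\item for every cell $e$, the tables $K_e,Q_e$ are determined by $\Pi_{\rho(e)}$, where
\[
\Pi_\tau=\bigl(C,\;U^{(\le j)},\;(N_{e'}^{(\le j)})_{\rho(e')<\tau}\bigr).
\]
\end{enumerate}
By (P), the collection $(U^{(>j)},N^{(>j)})$ is a depth-$j$ context.

\begin{lemma}
\label{lem:fresh}
Let $1\le j<k$, let $C$ be a depth-$j$ context, and fix $\sigma^{(j)}$. Let $\cT\subset\cI\times\cV_j$ be $a_j$-sparse.
\begin{enumerate}
\item[(a)] If $\cT$ lies in rounds $\ge\tau$, then
\[
\df(\Y_\cT|\Pi_\tau)=\df(\Y_\cT|C)=0.
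\]
\item[(b)] Some depth-$(j-1)$ context contains $C$ and $\Y_\cT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\cT$ to a set $\cJ\subset\cI\times\cV_j$ with exactly $a_j$ positions per cell. For $(e,v)\in\cJ$, the difference $\Y_{e,v}-N_{e,v}$ is determined by $\Pi_{\rho(e)}$. In each cell, $\cJ$ is an information set of $\mathcal C_j$. Induction on $\tau$ now shows that the parts of $N^{(j)}$ and of $\Y_\cJ$ in rounds $<\tau$ are functions of each other, given $R$, $C$, $U^{(\le j)}$, and the part of $N^{(<j)}$ in rounds $<\tau$.

Given $\Xi=(R,C,U^{(\le j)},N^{(<j)})$, the noise $N^{(j)}$ is uniform on a set of size $q^{|\cJ|}$, and the map $N^{(j)}\mapsto\Y_\cJ$ is injective. So $\Y_\cJ$ is uniform and independent of $\Xi$. The collection $\Pi_\tau$ is a function of $\Xi$ and the part of $\Y_\cJ$ in rounds $<\tau$, which proves (a).

For (b), take $(C,U^{(j)},\Y_\cJ)$. The second paragraph gives condition~1, and the first gives condition~2.
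\end{proof}

\subsection{Sampling}
We next isolate a small set of source entries outside which the source remains nearly uniform. Choosing a set of maximal deficiency is the device used to decompose high-entropy sources in \cite{goos}.

\begin{lemma}
\label{lem:sample}
Let $1\le j\le k$. Let $C$ be a collection with $(R,C)$ independent of $U^{(j)}$, and let $G\supset F_j$ satisfy $|G|\le2a_j\nu$. There is a set $\cB\subset\cI\times\cV_j$, depending only on $(\omega,C,G)$, with
\begin{equation}
|\cB|\le4ga_jM_{j-1}\nu
\label{eq:Bsize}
\end{equation}
and the following property. Suppose that $\cB\subset\cB'\subset\cI\times\cV_j$, that $|\cB'\setminus\cB|\le\nu$, and that $(U_{\cB'},K^{(j)},G,C)$ determines $B$. Then, for every $\sigma^{(j-1)}$ and every $\cA\subset\cI\times\cV_{j-1}$,
\[
\df(\Y_\cA|B)\le\#\{\text{positions of $\cA$ that hit $\cB'$}\}+4\xi.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=(K^{(j)},G,C)$. The collection $K^{(j)}$ is determined by $a_j\nu$ of its symbols. So \eqref{eq:d2} gives $\df(U_\cB|\Lambda)\le3a_j\nu+\xi\le4a_j\nu$ for every $\cB$. Choose $\cB$ to maximize
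\[
\df(U_\cB|\Lambda)-\frac{|\cB|}{gM_{j-1}}.
\]
Comparison with the empty set gives \eqref{eq:Bsize}. Maximality and the chain rule give
\begin{equation}
\df(U_\cD|U_\cB,\Lambda)\le\frac{|\cD|}{gM_{j-1}}\quad\text{if }\cD\cap\cB=\varnothing.
\label{eq:dense}
\end{equation}

Let $\cA_0$ be the set of positions of $\cA$ that miss $\cB'$, and let $\cD_0$ be the set to which they point. Apply \eqref{eq:dense} to $\cD_0\cup(\cB'\setminus\cB)$, which has at most $2M_{j-1}\nu$ elements. With the chain rule and \eqref{eq:d0}, this yields $\df(U_{\cD_0}|U_{\cB'},\Lambda)\le3\xi$. Given $\Lambda$, the collections $\Y_{\cA_0}$ and $U_{\cD_0}$ determine each other, and they have equal size. Hence $\df(\Y_{\cA_0}|B)\le4\xi$ by \eqref{eq:d1}. Finally, $h(\Y_\cA|B)\ge h(\Y_{\cA_0}|B)$.
\end{proof}

Random pointers rarely hit such a set. Fix $\cB\subset\cI\times\cV_j$ satisfying \eqref{eq:Bsize}. Any $s$ given elements of $\cB$ are all pointed to with probability at most $m_j^{-s}$. So, for $x\ge\xi$, \eqref{eq:par2} gives
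\begin{equation}
\Pr\{\text{at least $x$ hits}\}\le\Bigl(\frac{3|\cB|}{x\,m_j}\Bigr)^{\lceil x\rceil}\le m_j^{-x/2}.
\label{eq:hits}
\end{equation}
For $x=\xi$, this is at most $2^{-2\nu}$.

\subsection{Wringing}
The last tool replaces a variable set of outputs by a single fixed set. It adapts the wringing argument of Dueck and Ahlswede \cite{dueck,ahlswede}.

\begin{lemma}
\label{lem:wring}
Let $j$, $C$, and $\sigma^{(j)}$ be as in Lemma~\ref{lem:fresh}. Let $\mathfrak T$ be the family of $t_j$-sparse subsets of $\cI\times\cV_j$ in rounds $\ge\tau$. Suppose that $(\Pi_\tau,G_0)$ determines $G$, where $|G_0|\le20M_{j-1}\nu$. Then there is an $a_j$-sparse set $\cT^*\subset\cI\times\cV_j$, depending only on $(\omega,C,G,\sigma^{(j)},\tau)$, such that
\[
\df(A|B,\Y_\cT,C)\le\df(A|B,\Y_{\cT^*},C)+4\xi
\]
for all $\cT\in\mathfrak T$ and all $A,B$ determined by $G$.
\end{lemma}

\begin{proof}
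Start with $\cT^*=\varnothing$. While adding some $\cT\in\mathfrak T$ to $\cT^*$ lowers $h(G|\Y_{\cT^*},C)$ by more than $\xi$, add it. Suppose that this continues for $a_j/t_j=22gM_{j-1}$ steps. At that point $\cT^*$ is still $a_j$-sparse and lies in rounds $\ge\tau$. The chain rule, Lemma~\ref{lem:fresh}(a), \eqref{eq:d1}, and \eqref{eq:d2} give
\begin{align*}
22M_{j-1}\nu&<h(G|C)-h(G|\Y_{\cT^*},C)\\
&=\df(\Y_{\cT^*}|G,C)\\
&\le\df(\Y_{\cT^*}|\Pi_\tau,G_0)+\xi\le|G_0|+2\xi.
\end{align*}
This is impossible because $\xi\le\nu$. So the process stops earlier.

For the final $\cT^*$, put $\Lambda=(\Y_{\cT^*},C)$ and write
\[
h(G|\Lambda)=h(B|\Lambda)+h(A|B,\Lambda)+h(G|A,B,\Lambda).
\]
Adding $\Y_\cT$ to $\Lambda$ lowers the left side by at most $\xi$. By \eqref{eq:reg}, it raises the first and third terms on the right by at most $\xi$ each. It therefore lowers the middle term by at most $3\xi$. Removing $\Y_{\cT^*}$ from the conditioning then costs one more $\xi$, by \eqref{eq:d1}.
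\end{proof}

\section{Converse in Theorem~\ref{thm:main}}
\label{app:conv}

\subsection{One Level per Round}

\begin{lemma}
\label{lem:ind}
Let $0\le j<k$. Fix a depth-$j$ context $C$ and the pointers $\sigma^{(j)}$. With probability at least $1-2j\,2^{-\nu}$ over $\sigma^{(<j)}$, every $t_j$-sparse set $\cT\subset\cI\times\cV_j$ in rounds $>L-j$ satisfies
\[
\df(\Y^{(<j)},\Y_\cT|C)\le18j\xi.
\]
\end{lemma}

\begin{proof}
For $j=0$, both collections are empty. Let $j\ge1$, put $\tau=L-j+1$, and let $\mathfrak T$ be as in Lemma~\ref{lem:wring}. For a set $\cE$ of cells, write $\Y[\cE]$ for the part of $\Y^{(j-1)}$ in those cells.

\emph{Step 1: few hits for every $\cT$.}
For each $\cT\in\mathfrak T$, apply Lemma~\ref{lem:sample} to $C$ and $G=(F_j,\Y_\cT)$. The resulting set $\cB_\cT$ does not depend on $\sigma^{(<j)}$. We have
\[
|\mathfrak T|\le(M_j+1)^{t_j\nu}\le m_j^{2t_j\nu}.
\]
By \eqref{eq:hits}, except with probability $2^{-\nu}$, every $\cB_\cT$ is hit by fewer than $6t_j\nu$ positions.

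\emph{Step 2: early cells and a few others.}
Call $\cE\subset\cI$ \emph{admissible} if at most $6t_j\nu/t_{j-1}$ of its cells lie in rounds $>\tau$. For such a set, let
\[
G=\bigl(F_j,\;\Y[\cE^c],\;U^{(j)},\;(K_e^{(j)})_{e\in\cE}\bigr).
\]
The collection $\Pi_\tau$ determines $U^{(j)}$ and every $K_e$ with $\rho(e)\le\tau$. Each remaining $K_e^{(j)}$ is determined by $a_j$ symbols. So Lemma~\ref{lem:wring} applies, with
\[
|G_0|\le9M_{j-1}\nu+\frac{6t_ja_j}{t_{j-1}}\,\nu=20M_{j-1}\nu.
\]
Call the resulting set $\cT_\cE$. Next apply Lemma~\ref{lem:sample} to $C$ and $(F_j,\Y[\cE^c],\Y_{\cT_\cE})$, which has at most $2a_j\nu$ symbols. Call the resulting set $\cB_\cE$.

Neither $\cT_\cE$ nor $\cB_\cE$ depends on the pointers $\sigma^{(j-1)}$ inside $\cE$. Condition on the pointers outside $\cE$, apply \eqref{eq:hits} to the part of $\cB_\cE$ in $\cE$, and sum over the at most $2^\nu$ sets $\cE$. Except with probability $2^{-\nu}$, for every admissible $\cE$, fewer than $\xi$ positions in its cells hit $\cB_\cE$. Lemma~\ref{lem:sample} then gives
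\[
\df\bigl(\Y[\cE]\,\big|\,\Y[\cE^c],\Y^{(<j-1)},\Y_{\cT_\cE},C\bigr)\le5\xi.
\]
Since $G$ determines $\Y^{(<j)}$, Lemma~\ref{lem:wring} gives, for all $\cT\in\mathfrak T$,
\begin{equation}
\df\bigl(\Y[\cE]\,\big|\,\Y[\cE^c],\Y^{(<j-1)},\Y_\cT,C\bigr)\le9\xi.
\label{eq:s2}
\end{equation}

\emph{Step 3: sparse sets in late cells.}
Fix $\sigma^{(j-1)}$. Apply Lemma~\ref{lem:wring} to $G=G_0=(F_j,\Y^{(j-1)})$ to get $\cT^*$. By Lemma~\ref{lem:fresh}(b), some depth-$(j-1)$ context $C'$ contains $(C,\Y_{\cT^*})$. It does not depend on $\sigma^{(<j-1)}$, so the induction hypothesis applies. Except with probability $2(j-1)2^{-\nu}$, every $t_{j-1}$-sparse set $\cH\subset\cI\times\cV_{j-1}$ in rounds $>\tau$ satisfies
\[
\df(\Y^{(<j-1)},\Y_\cH|C')\le18(j-1)\xi.
\]
By \eqref{eq:d1} and Lemma~\ref{lem:wring}, for all $\cT\in\mathfrak T$,
\begin{equation}
\df(\Y^{(<j-1)},\Y_\cH|\Y_\cT,C)\le18(j-1)\xi+5\xi.
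\label{eq:s3}
\end{equation}

\emph{Step 4: combining the bounds.}
The conclusions of Steps~1--3 hold together with probability at least $1-2j\,2^{-\nu}$. Assume them, and take any $\cT\in\mathfrak T$. Let $\cE$ consist of the cells in rounds $\le\tau$ and the cells in which more than $t_{j-1}$ positions hit $\cB_\cT$. By Step~1, $\cE$ is admissible.

Split the depth-$(j-1)$ positions outside $\cE$ into the set $\cH$ of those that hit $\cB_\cT$ and the set $\cA$ of the others. Then $\cH$ is $t_{j-1}$-sparse and lies in rounds $>\tau$, so \eqref{eq:s3} applies. Also, $(U_{\cB_\cT},K^{(j)},F_j)$ determines $\Y_\cH$. Lemma~\ref{lem:sample} therefore gives
\begin{equation}
\df(\Y_\cA|\Y^{(<j-1)},\Y_\cH,\Y_\cT,C)\le4\xi.
\label{eq:s4}
\end{equation}
Finally, $\df(\Y_\cT|C)=0$ by Lemma~\ref{lem:fresh}(a). Adding this identity to \eqref{eq:s3}, \eqref{eq:s4}, and \eqref{eq:s2} gives $18j\xi$ by the chain rule.
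\end{proof}

\subsection{Deep Source Entries Stay Hidden}
Let $\Y$ denote all ideal outputs.

\begin{lemma}
\label{lem:hide}
Let $L<j\le k$. With probability at least $1-2k\,2^{-\nu}$ over $\sigma$, every $1$-sparse set $\cT\subset\cI\times\cV_j$ satisfies
\[
h(U_\cT|\Y)\ge|\cT|-\epsilon n/16.
\]
\end{lemma}

\begin{proof}
For each $l\in[j:k]$, apply Lemma~\ref{lem:sample} at depth $l$ with $C=\varnothing$ and $G=F_l$, and call the result $\cB_l$. For each value of $\sigma^{(j-1)}$, apply Lemma~\ref{lem:ind} at depth $j-1$ with the context $(U^{(\ge j)},N^{(\ge j)})$. Its restriction on rounds is void, since $L-(j-1)\le0$. With the stated probability, its conclusion holds and, by \eqref{eq:hits}, every $\cB_l$ has fewer than $\xi$ hits.

Given $\cT$, let $\cH$ be the set of positions that hit $\cT$, and let $\cA$ be the rest of $\cI\times\cV_{j-1}$. The set $\cH$ is $1$-sparse, and the context contains $U_\cT$. By Lemma~\ref{lem:ind} and \eqref{eq:d1},
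\[
\df(\Y^{(<j-1)},\Y_\cH|U_\cT)\le18(j-1)\xi+\xi.
\]
Lemma~\ref{lem:sample} with $\cB'=\cB_j\cup\cT$ gives
\[
\df(\Y_\cA|\Y^{(<j-1)},\Y_\cH,U_\cT)\le5\xi.
\]
For $j<l\le k$, the collection $F_l$ contains $U_\cT$, so the same lemma gives
\[
\df(\Y^{(l-1)}|\Y^{(<l-1)},U_\cT)\le5\xi.
\]
Summing, $\df(\Y|U_\cT)\le18k\xi$. The chain rule, $\df(U_\cT)=0$, and \eqref{eq:d0} now yield
\[
\df(U_\cT|\Y)=\df(\Y|U_\cT)-\df(\Y)\le19k\xi.
\]
By \eqref{eq:par1}, $19k\xi=19krn/g\le\epsilon n/16$.
\end{proof}

\subsection{From Hidden Entries to Distortion}
\label{app:dist}
Now let $\omega$ be random again. Since $D_s<\beta$, we may assume that $\Delta_s\le\eta^2$ for large $n$.

The flag $J_i$ is independent of $(U^n,X_i)$. The event $\{J_i=1,\bar U_i\ne U_i\}$ does not depend on $T_i$, and on this event $T_i$ affects nothing that the transmitter sees. Hence
\[
\Delta_s\ge\frac{\eta}{2n}\sum_{i=1}^n\Pr\{\bar U_i\ne U_i\}.
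\]
So the set $\mathcal M=\{i:J_i=1\text{ or }\bar U_i\ne U_i\}$ has mean size at most $3\eta n$. By Markov's inequality and \eqref{eq:eta},
\begin{equation}
\Pr\{|\mathcal M|>\sqrt\eta\,n\}\le3\sqrt\eta\le\epsilon/4.
\label{eq:M}
\end{equation}

The receiver's actual observation $(Y^n,S^n)$ is a function of $(\sigma,R,\Y)$ and
\[
\Theta=\bigl(W^n,\;\mathcal M,\;(U_i,\bar U_i)_{i\in\mathcal M}\bigr).
\]
If $|\mathcal M|\le\sqrt\eta\,n$, then $\Theta$ lies in a fixed set of size at most
\begin{equation}
q^{k^2n/r}\,2^n\,|\mathcal U|^{2\sqrt\eta\,n}\le4^nq^{\epsilon n/16}.
\label{eq:list}
\end{equation}

Fix $j$ with $L<j\le k$. Let $\widehat{\cT}$ be the set of depth-$j$ positions that the decoder reports correctly. It is $1$-sparse and takes at most $(M_k+1)^n$ values. Fix one such value $\cT$ with $|\cT|\ge\epsilon n/2$, and consider the event
\[
\widehat{\cT}=\cT,\qquad|\mathcal M|\le\sqrt\eta\,n,\qquad h(U_\cT|\Y)\ge\frac{7\epsilon n}{16}.
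\]
Condition on $(\sigma,R,\Y)$. On this event, $U_\cT$ lies in the list obtained by running the decoder on the values of $\Theta$ counted in \eqref{eq:list}. Since $\sigma$ is independent of $\omega$, the conditional probability of the realized value of $U_\cT$ is $q^{-h(U_\cT|\Y)}$. The event therefore has probability at most $4^nq^{-6\epsilon n/16}$. Our choice of $q$ gives $4(M_k+1)\le q^{\epsilon/16}$, so the sum over $\cT$ is at most $q^{-5\epsilon n/16}$.

Combining this with \eqref{eq:regprob}, Lemma~\ref{lem:hide}, and \eqref{eq:M},
\[
\Pr\Bigl\{|\widehat{\cT}|\ge\frac{\epsilon n}2\Bigr\}
\le\frac\epsilon4+(2k+1)2^{-\nu}+q^{-5\epsilon n/16}.
\]
Since $|\widehat{\cT}|\le n$, we get $\mathbb E|\widehat{\cT}|\le\epsilon n$ for large $n$. This holds at every depth $j>L$. By \eqref{eq:du},
\[
\Delta_u\ge(1-\epsilon)\sum_{j>L}(\delta_{j-1}-\delta_j)=(1-\epsilon)\delta_L.
\]
The case $L=k$ is trivial because $\delta_k=0$. This completes the proof of Theorem~\ref{thm:main}.

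\section{Proof of Theorem~\ref{thm:out}}
\label{app:out}
Take the system of Section~\ref{sec:example} with $k=2$ and $\delta_1=1$, and replace the echo by $Z=Z'$. For any strictly causal encoder, induction on time shows that all inputs are functions of $(R,U^n)$. So (P) holds with all cells in a single round. Appendices~\ref{app:tools} and~\ref{app:conv} use the round structure only through (P). They therefore give $D_\infty(D_s)\ge1-\epsilon$ for $D_s<\beta$.

To evaluate the outer bound, let $\bar U=U$, let all $Q_e$ and $W$ be zero, and let the $K_e$ be uniform coded tables independent of $U$. The sensing cost is zero. Let $e$ be the first cell, fix $w\in\cV_2$, and put $\overline V=U_{e,w}$. The reconstruction $(w,\overline V)$ has zero distortion.

Both left sides of \eqref{eq:outer} are at most $H(\overline V)=\log q$. The output $Y_{e,o}=\bar U_{e,\sigma_e(o)}+K_{e,\sigma_e(o)}$ is a function of $(X,S)$ and is uniform given $(U,S)$. Hence both right sides are at least $\log q$, and $D_{\rm out}(D_s)=0$ for every $D_s\ge0$.

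\begin{thebibliography}{99}
\bibitem{kobayashi}
M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{ahmadipour}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{pw}
G.~Peng and Y.~Wu, ``Joint source--channel coding for ISAC with and without source--state correlation,'' arXiv:2601.10470, 2026.

\bibitem{ckm}
C.~Choudhuri, Y.-H. Kim, and U.~Mitra, ``Causal state communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{bross}
S.~I. Bross and A.~Lapidoth, ``The rate-and-state capacity with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{merhav}
N.~Merhav and T.~Weissman, ``Coding for the feedback Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

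\bibitem{shemuel}
E.~Shemuel, O.~Sabag, and H.~H. Permuter, ``Finite-state channels with feedback and state known at the encoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{gorle}
A.~Gorle, M.~Ho, and T.~Weissman, ``Feedback can increase capacity of a DMC with one-step state lookahead at the encoder,'' arXiv:2612.32614, 2026.

\bibitem{ma}
N.~Ma and P.~Ishwar, ``Interaction strictly improves the Wyner--Ziv rate-distortion function,'' arXiv:1001.2781, 2010.

\bibitem{nw}
N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\bibitem{cg}
C.~L. Canonne and T.~Gur, ``An adaptivity hierarchy theorem for property testing,'' \emph{Comput. Complexity}, vol.~27, 2018.

\bibitem{khisti}
A.~Khisti, U.~Erez, A.~Lapidoth, and G.~W. Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

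\bibitem{sk}
J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, 1966.

\bibitem{goos}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.

\bibitem{dueck}
G.~Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. Syst. Sci.}, vol.~6, 1981.

\bibitem{ahlswede}
R.~Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. Syst. Sci.}, vol.~7, 1982.
\end{thebibliography}

\end{document}
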